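# The Query Complexity of Training Data Reconstruction on Every Compact Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who knows all but one training record draws independent outputs from an $(\epsilon,\delta)$-differentially private learner. She wants to reconstruct the remaining record with mean squared error $\beta^2$. Mukherjee and Lokam bounded the required number of queries from below in terms of the diameter of the data domain. We determine this number *on every compact metric space and for all privacy parameters*, up to universal constant factors in the query count and in $\beta$. We also find the *exact leading constant* for high-dimensional Euclidean balls, for infinite-dimensional spaces with polynomially bounded entropy, and for large sets of discrete secrets. On the unit ball of $\mathbb R^d$ the answer, up to rounding, is
$$(1+o_d(1))\,\frac{\ln(1/\beta^2)}{\ln\frac1{1-\delta}+\frac2d C_\epsilon},$$
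with $C_\epsilon$ explicit. The sharp constants come from an extremal inequality for approximate differential privacy over arbitrarily many inputs.

## 1 Introduction

Trained models can reveal their training records, and attacks that extract such records often query the model many times [6]. Differential privacy (DP) limits what one output reveals. Its definition compares two candidate records at a time, which suits membership inference. A reconstruction adversary must instead locate a record among all points of the data domain.

Mukherjee and Lokam [15] asked how many queries this takes. On a compact domain of diameter $D$, they showed that mean squared error $\beta^2$ requires
$$n=\Omega\left(\frac{\ln(D^2/\beta^2)}{\ln\frac{e^\epsilon+1}{2(1-\delta)}}\right)\tag{1}$$
queries, and they studied tightness on a two-point domain. The bound is the same for a bit, an image and a function. It therefore leaves open the following question: *on a given data domain, how many queries does an $(\epsilon,\delta)$ guarantee make safe?*

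### 1.1 Contributions

Our answers use two constants:
$$\lambda=\ln\frac1{1-\delta},\qquad C=C_\epsilon=w-1-\ln w,\quad\text{where } w=\frac{\epsilon}{1-e^{-\epsilon}}.$$
Here $C_0=0$, $C_\epsilon\sim\epsilon^2/8$ as $\epsilon\to0$, and $C_\epsilon\sim\epsilon$ as $\epsilon\to\infty$.

**All compact metric spaces.** Let $H(r)$ be the metric entropy of the domain at radius $r$.

**Theorem 1 (Compact domains, informal).** *Up to universal constant factors in $n$ and $\beta$, the query complexity of reconstruction is the least $n$ for which the radius $r=\beta e^{n\lambda/2}$ satisfies $H(r)+\ln_+(D^2/r^2)\le nC$.*

**Exact constants in high dimension.** Our bounds meet to first order when the entropy term dominates.

**Theorem 2 (Euclidean balls, informal).** *On the unit ball of $\mathbb R^d$, the query complexity is asymptotic to $\ln(1/\beta^2)/(\lambda+2C/d)$ as $d\to\infty$, up to rounding, uniformly in $\epsilon$, $\delta$ and $\beta\le1/2$.*

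For pure DP, this exceeds (1) by a factor of order $d/\min(\epsilon,1)$.

**The exact exponent for discrete secrets.** We also determine how fast the probability of failing to recover one of $k$ secrets can decay. The formula (Theorem 8) holds for every fixed $(\epsilon,\delta)$, as $k$ and $n$ grow at arbitrary relative rates.

## 2 Notation and Preliminaries

Throughout, $(\mathcal Z,\rho)$ is a compact metric space of diameter $D>0$. Balls are closed and centered in $\mathcal Z$. Priors are finitely supported. We write $\ln_+x=\max(\ln x,0)$ and $\|X\|_s=(\mathbb EX^s)^{1/s}$. For $0<s\le1$, this last functional is concave on nonnegative random variables.

The *metric entropy* $H(r)$ is the logarithm of the least number of radius-$r$ balls that cover $\mathcal Z$. Its fractional version is
$$H^*(r)=\sup_\nu\ln\frac1{\kappa_\nu(r)},\qquad \kappa_\nu(r)=\max_{z\in\mathcal Z}\nu(B(z,r)),$$
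where $\nu$ ranges over priors. The quantity $\kappa_\nu(r)$ is the baseline success probability of [2].

### 2.1 Differential Privacy

Let $\epsilon\ge0$, $0\le\delta<1$ and $K=e^\epsilon$. (When $\delta=1$, one query can reveal the record.) A learner $\mathcal M$ is *$(\epsilon,\delta)$-DP* if
$$\mathbb P[\mathcal M(\mathcal D)\in T]\le K\,\mathbb P[\mathcal M(\mathcal D')\in T]+\delta$$
for all events $T$ and all datasets $\mathcal D,\mathcal D'$ differing in one record.

For $\theta\in[0,1]$, define
$$E_0(\theta)=\max_{0\le a\le1}\ln\frac{1+a(K-1)}{\big(1+a(K^{1/(1+\theta)}-1)\big)^{1+\theta}},\qquad F(\theta)=\lambda+E_0(\theta).\tag{2}$$
Thus $E_0(\theta)$ is the maximum of $\ln(\mathbb EX/\|X\|_{1/(1+\theta)})$ over random variables with values in $\{1,K\}$. It is continuous and nondecreasing, with $E_0(0)=0$ and $E_0(1)=2\ln\cosh(\epsilon/4)$.

## 3 Reconstruction as a Privacy Game

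We use the game of [15]. A dataset $\mathcal D_-$ is public, and the target $z\in\mathcal Z$ is secret.

**Learner.** Each query returns a fresh sample from the law $P_z$ of $\mathcal M(\mathcal D_-\cup\{z\})$.

**Adversary.** She knows $\mathcal M$, receives $n$ answers $y_1,\dots,y_n$, and outputs a possibly randomized estimate $\mathcal A(y_{1:n})\in\mathcal Z$.

The value of the game is
$$\mathcal V(\mathcal M,n)=\inf_{\mathcal A}\sup_{z\in\mathcal Z}\mathbb E_z\,\rho(\mathcal A(y_{1:n}),z)^2 .$$
The *query complexity* $n^*(\beta)$ is the least $n$ for which some $(\epsilon,\delta)$-DP learner has $\mathcal V(\mathcal M,n)\le\beta^2$. With fewer queries, every such learner is safe at accuracy $\beta$.

Call $(P_z)$ a *private family* if every pair of its members satisfies the DP inequality. Every DP learner gives a private family. Conversely, every private family gives a DP learner: sample from $P_z$ on the dataset $\mathcal D_-\cup\{z\}$, and from a fixed $P_{z_0}$ on all other datasets.

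For finitely many targets, let $p_z$ denote densities with respect to a common measure. Privacy then reads
$$\int(p_z-Kp_{z'})_+\le\delta,\qquad\text{equivalently}\qquad\int\min(p_z,Kp_{z'})\ge1-\delta.\tag{3}$$

## 4 Reconstruction Attacks on Compact Metric Spaces

We begin with a lower bound that applies at every radius. The results of this section are proved in Appendix B.

**Theorem 3 (Lower bound).** *For each $\eta\in(0,1/2]$ there is a constant $c_\eta$, depending only on $\eta$, with the following property. Suppose that*
$$H^*(r)>(1+\eta)nC+c_\eta(1+n\lambda).$$
*Then, against any $(\epsilon,\delta)$-DP learner $\mathcal M$, every $n$-query adversary misses some target by more than $r$ with probability at least $(1-\eta)(1-\delta)^{(1+\eta)n}$. In particular,*
$$\mathcal V(\mathcal M,n)\ge(1-\eta)(1-\delta)^{(1+\eta)n}\,r^2 .$$

The corresponding attack also works on every domain.

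**Theorem 4 (Upper bound).** *For every $r\ge0$ with $H(r)<\infty$ and every $\theta\in[0,1]$, there is an $(\epsilon,\delta)$-DP learner such that, for all $n$,*
$$\mathcal V(\mathcal M,n)\le(1-\delta)^n\left[r^2+D^2e^{\theta H(r)-nE_0(\theta)}\right].$$

To combine the two, put
$$G(r)=H(r)+\ln_+\frac{D^2}{r^2},\qquad \mathcal N(\beta)=\inf\left\{x\ge0:\ G(\beta e^{\lambda x/2})\le Cx\right\}.\tag{4}$$
We call any $x$ in this set *admissible for $\beta$*. Since $G$ is nonincreasing, every $x>\mathcal N(\beta)$ is admissible. Note that $G(r)=0$ for $r\ge D$.

**Theorem 5 (Query complexity on every compact space).** *There is a universal $c>0$ such that, for every compact metric space, all $\epsilon\ge0$ and $\delta\in[0,1)$, and all $0<\beta\le D/4$,*
$$c\,\mathcal N(3\beta)\ \le\ n^*(\beta)\ \le\ 4\,\mathcal N(\beta/2)+1 .$$

**The roles of $\epsilon$ and $\delta$.** When $\delta=0$, we have $\mathcal N(\beta)=\big(H(\beta)+\ln(D^2/\beta^2)\big)/C$, so a larger domain gives more protection. When $\epsilon=0$, we have $\mathcal N(\beta)=\ln(D^2/\beta^2)/\lambda$, and only the diameter matters. Formula (4) describes the transition between these cases.

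### 4.1 Comparison to Prior Work

**The diameter bound.** Definition (4) gives $\mathcal N(\beta)\ge\ln(D^2/\beta^2)/(C+\lambda)$. Also $C\le\epsilon\le2\ln\frac{K+1}2$. Hence Theorem 5 implies (1).

The lower bound (1) is correct, but the claim in [15] that it is optimal for all privacy parameters fails, even on two points. The randomized attack given there treats answers equal to the target differently from other answers, so it needs to know the target. Lemma 13 shows that, at $\delta=0$ and small $\epsilon$, order $\epsilon^{-2}\ln(D/\beta)$ queries are necessary, whereas (1) has order $\epsilon^{-1}\ln(D/\beta)$. The majority attack of [15], analyzed for $\epsilon\ge0.042$, is unaffected.

**Bounds from composition.** One can compose the $n$ answers [11] and apply a reconstruction bound based on Rényi divergence or hypothesis testing [2, 10, 13]. This gives entropy lower bounds of the right order, with $\epsilon\tanh(\epsilon/2)$ in place of $C$. That constant is asymptotically four times too large for small $\epsilon$. At $\epsilon=2$ it is about $1.52$, while $C\approx0.47$.

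**Bounds from mutual information.** The constant $C$ is the large-alphabet maximum of the mutual information of a *purely* private channel, found by Wang et al. [20]. For $\delta=0$ it can be inserted into Fano-type reconstruction bounds [9]. For $\delta>0$, the mutual information is unbounded as the alphabet grows. Theorem 3 retains the rate $C$ for all $\delta$.

**The transition in high dimension.** Cairney-Leeming, Bombari and Mondelli [5] show that, under zero-concentrated DP, reconstruction in $\mathbb R^d$ becomes possible at a budget of order $d$. Their attack targets private linear regression. Theorem 6 below locates the worst-case transition for repeated $(\epsilon,\delta)$-DP queries, including its constant.

## 5 Exact Leading Constants

The results of this section are proved in Appendices C and D.

**Theorem 6 (Euclidean balls).** *There is a sequence $\eta_d\to0$ such that, on the Euclidean unit ball of $\mathbb R^d$, for all $(\epsilon,\delta)\ne(0,0)$ and $0<\beta\le1/2$,*
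$$(1-\eta_d)\frac{\ln(1/\beta^2)}{\lambda+2C/d}\ \le\ n^*(\beta)\ \le\ (1+\eta_d)\frac{\ln(1/\beta^2)}{\lambda+2C/d}+1 .$$

**Theorem 7 (Infinite-dimensional spaces).** *Suppose that $H(r)/\ln(1/r)\to\infty$ and $H(r)\le r^{-O(1)}$ as $r\to0$. For each $\eta\in(0,1)$ there is $\beta_0>0$ such that, for all $0<\beta\le\beta_0$ and all $(\epsilon,\delta)$,*
$$(1-\eta)\,\mathcal N((1+\eta)\beta)\ \le\ n^*(\beta)\ \le\ (1+\eta)\,\mathcal N((1-\eta)\beta)+1 .$$

For example, if $H(r)\sim Ar^{-b}$ with $b>0$, then $n^*(\beta)\sim A\beta^{-b}/C$ for $\delta=0$ and fixed $\epsilon>0$. The bound (1) grows only logarithmically in $1/\beta$.

For discrete secrets, let $\mathcal Z_k$ consist of $k$ points at mutual distance $1$. Squared error on $\mathcal Z_k$ is the probability of a wrong guess. Let $\Pi(k,n)$ be the infimum of $\mathcal V(\mathcal M,n)$ over $(\epsilon,\delta)$-DP learners on $\mathcal Z_k$.

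**Theorem 8 (Exact exponent).** *Fix $(\epsilon,\delta)$. As $\min(k,n)\to\infty$,*
$$-\ln\Pi(k,n)=\max_{0\le\theta\le1}\big[nF(\theta)-\theta\ln k\big]+o(n).$$

**Corollary 9.** *Fix $(\epsilon,\delta)\neq(0,0)$.*

*(a) On $\mathcal Z_k$, as $k\to\infty$ and $\beta\to0$ at arbitrary relative rates,*
$$n^*(\beta)=(1+o(1))\inf_{0<\theta\le1}\frac{\theta\ln k+\ln(1/\beta^2)}{\lambda+E_0(\theta)} .$$

*(b) On every infinite compact metric space,*
$$\inf_{\mathcal M}\mathcal V(\mathcal M,n)\ge\left(\frac{1-\delta}{\cosh^2(\epsilon/4)}\right)^{n+o(n)} .$$
*The exponent is exact whenever $H(r)=o(\ln(1/r))$.*

**Scope.** As in [15], the upper bounds exhibit a worst-case private learner, and a particular training algorithm may be safer. In a fixed, finite, positive dimension, we determine the order of $n^*(\beta)$ but not its leading constant.

## 6 Proof Sketch

### 6.1 The Lower Bounds

With two inputs, an $(\epsilon,\delta)$-DP mechanism can be simulated by one that reveals its input with probability $\delta$ and is purely private otherwise [11]. That simulation depends on the pair of inputs, so it does not treat a large domain all at once. We use the following inequality instead.

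**Lemma 10 (Extremal inequality).** *Let $\theta\in[0,1]$ and $s=1/(1+\theta)$. If $X,X'$ are independent copies of a nonnegative random variable with finitely many values, then*
$$\mathbb E\min(X,KX')\le e^{E_0(\theta)}\|X\|_s.\tag{5}$$
*Consequently, for every private family and every prior on the target $Z$,*
$$\int\|p_Z(y)\|_s\,dy\ge e^{-F(\theta)}.\tag{6}$$

The range $s\ge1/2$ cannot be extended. For an indicator of probability $a\to0$, the two sides of (5) have orders $a^2$ and $a^{1/s}$.

For Theorem 3, we truncate the densities at $K$ times an upper quantile. This removes little more than mass $\delta$ from each of them. After truncation, (5) at order $1-h$ bounds the norm of order $1+h$. That bound multiplies over queries, and Hölder's inequality limits the success probability.

For Theorem 8, we combine (6) with the sphere-packing and straight-line arguments of channel coding [19]. Our estimates must be uniform over private families, since the learner may depend on $k$ and $n$.

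### 6.2 The Upper Bound

With probability $\delta$, the learner reveals its input. Otherwise it outputs a random subset of an $r$-net, in which the point nearest the target has $K$ times the usual odds of inclusion. If nothing is revealed, the adversary selects the net point seen most often.

## References

[1] S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1973.

[2] B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.

[3] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. arXiv:1811.03763.

[4] M. Bondaschi, M. Dalai. A revisitation of low-rate bounds on the reliability function of discrete memoryless channels for list decoding. arXiv:1912.04411.

[5] M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.

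[6] N. Carlini et al. Extracting training data from large language models. *USENIX Security*, 2021.

[7] Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. *CCS*, 2014.

[8] R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 1965.

[9] C. Guo, A. Sablayrolles, M. Sanjabi. Analyzing privacy leakage in machine learning via multiple hypothesis testing: A lesson from Fano. arXiv:2210.13662.

[10] J. Hayes, S. Mahloujifar, B. Balle. Bounding training data reconstruction in DP-SGD. *NeurIPS*, 2023.

[11] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[12] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 2016.

[13] B. Kulynych et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. arXiv:2507.06969.

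[14] H. Montgomery, R. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 1974.

[15] P. Mukherjee, S. Lokam. On the query complexity of training data reconstruction in private learning. arXiv:2303.16372.

[16] B. Nakiboğlu. The sphere packing bound via Augustin's method. *IEEE Trans. Inf. Theory*, 2019.

[17] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 1975.

[18] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 1963.

[19] C. Shannon, R. Gallager, E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I and II. *Information and Control*, 1967.

[20] S. Wang et al. Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025.

[21] B. Wu, A. Wagner, I. Issa, G. E. Suh. Strong asymptotic composition theorems for mutual information measures. arXiv:2005.06033.

[22] A. Wyner. Capacity and error exponent for the direct detection photon channel, I and II. *IEEE Trans. Inf. Theory*, 1988.

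[23] Y. Yoshida. Optimal quantum locally differentially private mechanisms in the high-privacy regime. arXiv:2605.27278.

## Appendix A. Technical Lemmas

**Lemma 11.** *We have $\ln\cosh(\epsilon/2)\le C\le\epsilon$. For $\theta\in[0,1]$,*
$$\frac{\theta C}{(1+\theta)^2}\le E_0(\theta)\le\theta C .$$

*Proof.* Assume $\epsilon>0$. For $X\in\{1,K\}$ with mean $m$, put
$$J(X)=\mathbb E\left[\frac Xm\ln\frac Xm\right]=w\left(1-\frac1m\right)-\ln m .$$
Its maximum is $C$, attained at $m=w$. Since $X/m\le K$, we get $C\le\epsilon$.

Let $s=1/(1+\theta)$. Jensen's inequality under the laws reweighted by $X$ and by $X^s$ gives, respectively,
$$\ln\mathbb E(X/m)^s\ge-(1-s)J(X),\qquad \ln\mathbb E(X^s/\mathbb EX^s)^{1+\theta}\ge\theta J(X^s).$$
Thus $\theta J(X^s)\le\ln(m/\|X\|_s)\le\theta J(X)$. Maximizing gives $\theta C_{s\epsilon}\le E_0(\theta)\le\theta C_\epsilon$.

With $x=\epsilon/2$, the product formula for $\sinh$ gives
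$$C_\epsilon=x\coth x-1+\ln\frac{\sinh x}{x}=\sum_{j\ge1}\left[\frac{2x^2}{x^2+\pi^2j^2}+\ln\left(1+\frac{x^2}{\pi^2j^2}\right)\right].$$
Each summand is concave in $x^2$ and vanishes at zero, so $C_{s\epsilon}\ge s^2C_\epsilon$. Finally, $x\coth x-1\ge\ln(x\coth x)$ gives $C\ge\ln\cosh x$. ∎

**Lemma 12.** *For $r,r'>0$, we have $H(2r)\le H^*(r)$ and $H(r+r')\le H^*(r)+\ln(1+H(r'))$.*

*Proof.* A maximal set with pairwise distances greater than $2r$ is a $2r$-net. Each radius-$r$ ball contains at most one of its points. The uniform prior on this set proves the first claim.

For the second, cover an optimal $r'$-net greedily by radius-$r$ balls, as in [17]. Some ball always contains at least a fraction $e^{-H^*(r)}$ of the remaining points. Hence $\lfloor e^{H^*(r)}H(r')\rfloor+1$ balls suffice. ∎

The next bound is a standard application of Le Cam's method.

**Lemma 13.** *Every $(\epsilon,\delta)$-DP learner satisfies*
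$$\mathcal V(\mathcal M,n)\ge\frac{D^2}8\left(\frac{1-\delta}{\cosh(\epsilon/2)}\right)^{2n}.$$
*If $\mathcal V(\mathcal M,n)\le\beta^2\le D^2/16$, then $\ln(D^2/\beta^2)\le8n(\lambda+C)$.*

*Proof.* Let $p,q$ be the densities of two targets at distance $D$. Pointwise,
$$\sqrt{pq}\ge\frac{\sqrt K}{1+K}\big[\min(p,Kq)+\min(Kp,q)\big],$$
as one checks separately for $p/q$ inside and outside $[1/K,K]$. By (3), $B:=\int\sqrt{pq}\ge(1-\delta)/\cosh(\epsilon/2)$.

The squared distances from any estimate to the two targets sum to at least $D^2/2$. Together with Cauchy–Schwarz, this gives
$$\mathcal V\ge\frac{D^2}4\int\min(p^{\otimes n},q^{\otimes n})\ge\frac{D^2}8B^{2n}.$$
The last claim follows from Lemma 11 and $\ln8\le\frac34\ln(D^2/\beta^2)$. ∎

## Appendix B. Analysis on Compact Metric Spaces

### B.1 The Extremal Inequality: Proof of Lemma 10

Write $\Phi(X)=\mathbb E\min(X,KX')$. By continuity, we may assume $K>1$, $\theta>0$ and $X>0$.

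**Reduction to powers of $K$.** For $\tau\in[0,1)$, let $[x]_\tau$ be the largest number $K^{j+\tau}\le x$ with $j\in\mathbb Z$. This rounding is monotone and commutes with multiplication by $K$. Also $\int_0^1[x]_\tau\,d\tau=c_0x$, where $c_0=\int_0^1K^{-t}dt$. Using concavity for the second relation,
$$\int_0^1\Phi([X]_\tau)\,d\tau=c_0\Phi(X),\qquad\int_0^1\|[X]_\tau\|_s\,d\tau\le c_0\|X\|_s .$$
By homogeneity, it suffices to prove (5) for laws on $\{1,K,\dots,K^M\}$, for each $M$.

Let $A$ be the maximum of $\Phi(X)/\|X\|_s$ over this compact simplex of laws. Choose a maximizer whose largest atom $K^m$ is as small as possible. By homogeneity, its smallest atom is $1$.

**The support has no gaps.** Suppose that $\mathbb P[X=K^j]=0$ for some $0<j<m$. For $t\ge1/K$, obtain $X_t$ by multiplying all values above $K^j$ by $t$. Let $g$ be the probability of those values, and let $U$ be $X$ conditioned on them.

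Each scaled value is at least $K$ times each unscaled value. Therefore $\Phi(X_t)$ is affine in $t$, with slope $g^2\Phi(U)$. The function $\psi(t)=\Phi(X_t)-A\|X_t\|_s$ is then convex, and
$$\lim_{t\to\infty}\frac{\psi(t)}t=g^2\Phi(U)-Ag^{1/s}\|U\|_s\le0,$$
because $1/s\le2$. So $\psi$ is nonincreasing, and $\psi(1/K)\ge\psi(1)=0$. This makes $X_{1/K}$ a maximizer with a smaller largest atom, a contradiction.

**There are at most two atoms.** Put $g_j=\mathbb P[X\ge K^j]$, so that $1=g_0>g_1>\dots>g_m>0$. Integrating tail probabilities gives
$$\Phi=1+\sum_{j=1}^m(K^j-K^{j-1})g_jg_{j-1},\qquad S:=\mathbb EX^s=1+\sum_{j=1}^mx_j,$$
where $x_j=(K^{js}-K^{(j-1)s})g_j$.

Suppose $m\ge2$, and vary only $x=x_{m-1}$ and $y=x_m$. Then
$$\Phi=a_0+a_1x+bxy,\qquad a_0\ge1,\quad b>0 .$$
The function $\Phi-AS^{1/s}$ has an interior maximum, equal to zero, at our maximizer. Put $\Lambda=(A/s)S^{1/s-1}$. The first-order conditions are $a_1+by=bx=\Lambda$. Hence
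$$sS\Lambda=\Phi=a_0+\Lambda x,$$
so $x<sS$. The second derivative in direction $(1,1)$ is
$$2b-\frac{4\theta\Lambda}S=2b\left(1-\frac{2\theta x}S\right)>2b(1-2\theta s)=2b(2s-1)\ge0 .$$
This is impossible at a maximum.

Thus $m\le1$. Then $\Phi(X)=\mathbb EX$, and $A\le e^{E_0(\theta)}$ by (2). This proves (5). To obtain (6), apply (5) to $X=p_Z(y)$, integrate over $y$, and use (3). ∎

### B.2 Lower Bound: Proof of Theorem 3

**Lemma 14 (Truncation).** *For each $\eta\in(0,1/2]$ there are $h\in(0,1/2]$ and $c<\infty$, depending only on $\eta$, with the following property. Given a finite private family and a prior on $Z$, there are functions $0\le\tilde p_z\le p_z$ such that*
$$\int\tilde p_z\ge e^{-(1+\eta)\lambda}\ \text{ for every }z,\qquad \ln\int\|\tilde p_Z\|_{1+h}\le\frac h{1+h}\big[(1+\eta)C+c\lambda\big].$$

*Proof.* Put $\xi=\eta/4$. Choose, in order:

- $\delta_0>0$ such that $1-\delta/(1-\xi)\ge(1-\delta)^{1+\eta}$ for all $\delta\le\delta_0$;
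- $\epsilon_0$ such that $\epsilon+\ln(1/\xi)\le(1+\eta)C_\epsilon$ for all $\epsilon\ge\epsilon_0$;
- $h\le1/2$ such that $b:=(e^{\epsilon_0}/\xi)^{2h}/(1-h)$ satisfies $(1+h)b\le1+\eta$.

If $\tilde p_z\le\min(p_z,g)$ for all $z$, Hölder's inequality gives
$$\int\|\tilde p_Z\|_{1+h}\le\int g^{h/(1+h)}(\mathbb Ep_Z)^{1/(1+h)}\le\left(\int g\right)^{h/(1+h)}.\tag{7}$$

**Case $\delta>\delta_0$.** Fix $z_0$ and set $\tilde p_z=\min(p_z,Kp_{z_0})$. Its mass is at least $1-\delta$, by (3). Apply (7) with $g=Kp_{z_0}$, and note that $\epsilon\le(1+\eta)C+\epsilon_0\lambda/\delta_0$.

**Case $\delta\le\delta_0$.** Let $u(y)$ be the largest number with $\mathbb P[p_Z(y)\ge u(y)]\ge\xi$. Set $\tilde p_z=\min(p_z,Ku)$. Since $\mathbb P[p_Z\le u]\ge1-\xi$, every $z$ satisfies
$$(1-\xi)\int(p_z-Ku)_+\le\mathbb E\int(p_z-Kp_Z)_+\le\delta .$$
This proves the mass bound. Also $\mathbb E\tilde p_Z\ge\xi u$, so $\int Ku\le K/\xi$. If $\epsilon\ge\epsilon_0$, then (7) finishes the proof.

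Suppose $\epsilon<\epsilon_0$. Fix $y$ with $\mathbb E\tilde p_Z(y)>0$, and put
$$X=\frac{\tilde p_Z(y)}{\mathbb E\tilde p_Z(y)},\qquad v=\mathbb E(X-KX')_+ .$$
Then $\mathbb EX=1$, $\Phi(X)=1-v$, and $X\le M:=e^{\epsilon_0}/\xi$. Lemmas 10 and 11 with $s=1-h$ give
$$\mathbb EX^{1-h}\ge(1-v)^{1-h}e^{-hC}\ge1-v-hC .$$
The function $\varphi(x)=x^{1+h}+(1+h)b\,x^{1-h}$ is concave on $[0,M]$, because
$$\varphi''(x)=h(1+h)x^{-1-h}(x^{2h}-M^{2h}).$$
So $\mathbb E\varphi(X)\le\varphi(1)$, which yields $\mathbb EX^{1+h}\le1+(1+h)b(v+hC)$. Hence
$$\|X\|_{1+h}\le1+b(v+hC).$$

Truncation at a common level does not increase $(p_z-Kp_{z'})_+$. Multiplying the last display by $\mathbb E\tilde p_Z(y)$ and integrating, we obtain from (3)
$$\int\|\tilde p_Z\|_{1+h}\le1+b(\delta+hC).$$
Since $\delta\le\lambda$, the lemma holds with $c=\max\{\epsilon_0/\delta_0,(1+\eta)/h\}$. ∎

*Proof of Theorem 3.* Fix a prior $\nu$, and write $\kappa=\kappa_\nu(r)$ and $T=(1+\eta)C+c\lambda$.

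Define weights recursively, starting from $W_0(z)=1$. Given $y_{1:i-1}$, apply Lemma 14 to the prior $\nu_i(z)\propto\nu(z)W_{i-1}(z)^{1+h}$. (Use $\nu$ if all weights vanish.) Call the resulting functions $\tilde p^{(i)}_z$; their construction is measurable in the prior. Set $W_i(z)=W_{i-1}(z)\tilde p^{(i)}_z(y_i)$. Then
$$\|W_i\|_{L^{1+h}(\nu)}=\|W_{i-1}\|_{L^{1+h}(\nu)}\,\|\tilde p^{(i)}_{\cdot}(y_i)\|_{L^{1+h}(\nu_i)} .$$
We have $W_n(z)\le p_z^{\otimes n}$. Integrating over $y_n,\dots,y_1$ in turn gives
$$\int W_n(z)\ge e^{-(1+\eta)n\lambda},\qquad\int\|W_n\|_{L^{1+h}(\nu)}\le e^{nTh/(1+h)} .$$

Let $f(z,y_{1:n})\in[0,1]$ be the probability that the adversary outputs a point within distance $r$ of $z$ on these answers. For every $y_{1:n}$ we have $\mathbb E_\nu f\le\kappa$. By Hölder's inequality, the average failure probability is at least
$$\mathbb E_\nu\int W_n(1-f)\ge e^{-(1+\eta)n\lambda}-(\kappa e^{nT})^{h/(1+h)} .$$
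This is at least $(1-\eta)e^{-(1+\eta)n\lambda}$ whenever
$$\ln\frac1\kappa\ge nT+\frac{1+h}h\left[(1+\eta)n\lambda+\ln\frac1\eta\right].$$
For a suitable $c_\eta$, the hypothesis on $H^*(r)$ supplies such a prior. ∎

Since $(1-\eta)(1+\eta)^2>1$ for $0<\eta\le1/2$, the theorem has the following consequence. If $\mathcal V(\mathcal M,n)\le\beta^2$, then
$$H^*\left((1+\eta)\beta e^{(1+\eta)n\lambda/2}\right)\le(1+\eta)nC+c_\eta(1+n\lambda).\tag{8}$$

### B.3 Upper Bound: Proof of Theorem 4

Take an $r$-net of size $k=e^{H(r)}$. Let $j(z)$ be the index of the first net point nearest to $z$, and let $a$ attain the maximum in (2).

With probability $\delta$, the learner outputs $z$ with a flag. Otherwise it outputs $T\subseteq[k]$ with probability
$$\frac{a^{|T|}(1-a)^{k-|T|}K^{\mathbf 1[j(z)\in T]}}{1+a(K-1)} .$$
These probabilities change by a factor of at most $K$ when $z$ changes, so the learner is $(\epsilon,\delta)$-DP. The indices are included independently, and each index other than $j(z)$ has inclusion probability $a$.

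If some answer is flagged, the adversary returns the revealed point. Otherwise she returns a net point maximizing the number $S_j$ of sets that contain it.

Condition on no flag, an event of probability $(1-\delta)^n$. We bound the probability of a wrong index by Gallager's method [8]. Put $s=1/(1+\theta)$ and $M=1+a(K^s-1)$. Given $S=S_{j(z)}$, Markov's inequality and a union bound show that some other count reaches $S$ with probability at most
$$\min\{1,\,kM^nK^{-sS}\}\le(kM^nK^{-sS})^\theta .$$
Since $1-s\theta=s$, the expectation of the right side is
$$k^\theta\left(\frac{M^{1+\theta}}{1+a(K-1)}\right)^n=e^{\theta H(r)-nE_0(\theta)} .$$
The squared error is at most $r^2$ for the correct index and at most $D^2$ otherwise. ∎

### B.4 Proof of Theorem 5

If $\epsilon=\delta=0$, then $n^*(\beta)=\infty$ by Lemma 13, and $\mathcal N(\beta/2)=\infty$. Assume otherwise.

**Upper bound.** Let $n=\lfloor4\mathcal N(\beta/2)\rfloor+1$ and $r=(\beta/2)e^{n\lambda/8}$. Since $n/4$ is admissible for $\beta/2$, Lemma 11 gives $nE_0(1)\ge nC/4\ge G(r)$. Theorem 4 with $\theta=1$ yields $\mathcal V\le2r^2e^{-n\lambda}\le\beta^2$.

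**Lower bound.** Let $n=n^*(\beta)$ and $L=\ln(D^2/\beta^2)$. By Lemma 13, $1\le L\le8n(\lambda+C)$.

If $\lambda>C$, then $\beta e^{8n\lambda}\ge D$, so $16n$ is admissible for $3\beta$.

If $\lambda\le C$, then $1$, $n\lambda$ and $L$ are each at most $16nC$. Apply (8) with $\eta=1/2$, followed by Lemma 12:
$$G(3\beta e^{3n\lambda/4})\le\tfrac32nC+c_{1/2}(1+n\lambda)+L\le c'nC,$$
for a universal $c'\ge3/2$. So $c'n$ is admissible for $3\beta$. ∎

## Appendix C. Analysis in High Dimension

### C.1 Proof of Theorem 6

Put $L=\ln(1/\beta^2)\ge\ln4$.

**Lower bound.** Under the uniform law on the unit ball, a radius-$r$ ball has mass at most $r^d$. Rounding this law to finer and finer nets gives $H^*(r)\ge d\ln(1/r)$. For $n=n^*(\beta)$, inequality (8) therefore implies
$$L-2\eta-\frac{2c_\eta}d\le\left(1+\eta+\frac{2c_\eta}d\right)n\left(\lambda+\frac{2C}d\right).$$
Let $\eta\to0$ slowly enough that $c_\eta/d\to0$.

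**Upper bound.** Rogers [18] proved that, for $d\ge9$ and $r<1$, the unit ball can be covered by $O(d^{5/2}r^{-d})$ balls of radius $r$. Projecting their centers into the unit ball gives $H(r)\le d\ln(1/r)+c\ln d$, with $c$ universal.

Set $\theta=d^{-1/2}$ and define $t$ by
$$(1+2\theta)t=\frac{2nC}{d(1+\theta)^2}-\frac{2(c+1)\ln d}{\sqrt d}.$$
If $t>0$, take $r=e^{-t/2}$. Lemma 11 gives $\theta H(r)-nE_0(\theta)\le-t-\ln d$. By Theorem 4,
$$\mathcal V\le(1+4/d)\,e^{-n\lambda-t}.$$
If $t\le0$, the same bound holds for the learner that reveals $z$ with probability $\delta$: the adversary guesses the origin when nothing is revealed.

Uniformly in all parameters, $n\lambda+t\ge(1-o_d(1))\,n(\lambda+2C/d)-o_d(1)$. This proves the claim for large $d$. The remaining dimensions follow from Theorem 4 with $\theta=1$ and the volume bound $H(r)\le d\ln(3/r)$ for $r\le1$, after enlarging $\eta_d$. ∎

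### C.2 Proof of Theorem 7

Rescale so that $D=1$, and assume $(\epsilon,\delta)\ne(0,0)$. All estimates below are uniform in $\epsilon$ and $\delta$.

**Lower bound.** Fix a small $\xi>0$, let $n=n^*(\beta)$, and put
$$\beta'=(1+\xi)^2\beta,\qquad r=\beta'e^{(1+\xi)n\lambda/2},\qquad x=\frac{1+\xi}{1-\xi}\,n .$$
It suffices to show that $x$ is admissible for $\beta'$ when $\beta$ is small.

If $r\ge(\beta')^\xi$, then $\beta'e^{\lambda x/2}\ge1$, and we are done.

Otherwise $r\to0$ with $\beta$, and $n\lambda\le2\ln(1/\beta')\le(2/\xi)\ln(1/r)$. Apply (8) with parameter $\xi$, and Lemma 12 with radii $r/(1+\xi)$ and $\xi r/(1+\xi)$. The polynomial bound on $H$ gives
$$G(r)\le(1+\xi)nC+O_\xi(\ln(1/r)).$$
For small $\beta$, the last term is at most $\xi G(r)$. Hence $G(\beta'e^{\lambda x/2})\le G(r)\le Cx$.

**Upper bound.** Let $n=\lfloor(1+\eta)\mathcal N((1-\eta)\beta)\rfloor+1$, $x=n/(1+\eta)$ and $r=(1-\eta)\beta e^{\lambda x/2}$. Then $H(r)\le Cx$.

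If $r\ge\beta^{\eta/2}$, then $e^{-n\lambda}\le\beta^{(2-\eta)(1+\eta)}\le\beta^2$. The learner that reveals its input with probability $\delta$ suffices.

Otherwise, take $\theta=\eta/4$, so that $(1+\theta)^2<1+\eta$. By Lemma 11, $nE_0(\theta)-\theta H(r)\ge c'H(r)$ for some $c'>0$ depending only on $\eta$. For small $\beta$ we have $e^{-c'H(r)}\le\eta r^2$. Theorem 4 gives $\mathcal V\le(1+\eta)r^2e^{-\lambda x}\le\beta^2$. ∎

## Appendix D. Analysis for Discrete Secrets

Here $(\epsilon,\delta)$ is fixed. Constants may depend on $\epsilon$, $\delta$ and the accuracy parameter $\xi$. They do not depend on $k$, $n$ or the private family.

### D.1 Two Auxiliary Lemmas

**Lemma 15 (A hard pair).** *For every $\xi>0$ there are $k_0$ and $c$ such that any private family on at least $k_0$ points contains $z\ne z'$ with*
$$\int\min(p_z^{\otimes m},p_{z'}^{\otimes m})\ge e^{-m(F(1)+\xi)-c\sqrt m}\qquad\text{for all }m\ge0 .$$

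*Proof.* For a pair of densities $p,p'$, put $\ell=\ln(p/p')$ on their common support. Define
$$B=\int\sqrt{pp'},\qquad\mu=\int\sqrt{pp'}\,\ell .$$
Since $\int\sqrt{pp'}e^{|\ell|/2}\le2$, the integrals $\int\sqrt{pp'}|\ell|^j$ for $j\le3$ are bounded by a universal constant.

Fix a small $\tau>0$. The functions $\psi_z=p_z^{1/2+i\tau}$ are unit vectors in complex $L^2$. With a universal implied constant,
$$\operatorname{Im}\langle\psi_z,\psi_{z'}\rangle=\int\sqrt{p_zp_{z'}}\sin(\tau\ell)=\tau\mu+O(\tau^3).$$
Order the points. Color each pair $z<z'$ according to whether this imaginary part is above $\tau^2$, below $-\tau^2$, or in between. For any $N$, Ramsey's theorem gives a monochromatic set of $N$ points once $k_0$ is large enough. Label them $1,\dots,N$ in order.

Hilbert's inequality [14] states that $\big|\sum_{a\ne b}u_a\overline{u_b}/(b-a)\big|\le\pi\sum_a|u_a|^2$ for complex numbers $u_a$. Applying it pointwise and integrating gives
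$$2\left|\sum_{a<b}\frac{\operatorname{Im}\langle\psi_a,\psi_b\rangle}{b-a}\right|\le\pi N .$$
For either of the first two colors, the left side is at least $2\tau^2N(\ln N-1)$. So for large $N$ the set has the third color, and all its pairs satisfy $|\mu|=O(\tau)$.

Apply (6) with $s=1/2$ and the uniform prior on this set. It says that the average of $B$ over all $N^2$ ordered pairs is at least $e^{-F(1)}$. Hence some distinct pair has $B\ge e^{-F(1)}-1/N$.

For this pair, draw $y_1,\dots,y_m$ independently from $\sqrt{pp'}/B$. By Jensen's inequality and the second-moment bound,
$$\int\min(p^{\otimes m},p'^{\otimes m})=B^m\,\mathbb Ee^{-|\sum_j\ell(y_j)|/2}\ge B^m\exp\left(-\frac{m|\mu|}{2B}-c\sqrt m\right).$$
Choose $\tau$ small and then $N$ large. ∎

**Lemma 16 (A common reference law).** *Let $0<\xi\le\theta\le1$. For every finite private family there are probability densities $q$ and $(v_z)$ such that, for every $z$,*
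$$\mathrm{KL}(v_z\|p_z)+\theta\,\mathrm{KL}(v_z\|q)\le F(\theta)+\xi .$$
*Under $v_z$, both $\ln(v_z/p_z)$ and $\ln(v_z/q)$ have second moment $O(1)$.*

*Proof.* Let $s=1/(1+\theta)$ and $I_z(q)=\int p_z^sq^{1-s}$. For any prior, the choice $q\propto\|p_Z\|_s$ gives
$$\mathbb EI_Z(q)=\left(\int\|p_Z\|_s\right)^s\ge e^{-sF(\theta)},$$
by (6).

Each $I_z$ is concave. So the vectors lying coordinatewise below some $(I_z(q))_z$ form a convex set. If this set missed the orthant $[e^{-s(F(\theta)+\xi)},\infty)^k$, a separating hyperplane would give a prior contradicting the last display. Thus one density $q$ has $I_z\ge e^{-s(F(\theta)+\xi)}$ for all $z$.

Put $v_z=p_z^sq^{1-s}/I_z$ and $\ell=\ln(p_z/q)$. Then
$$\ln\frac{v_z}{p_z}=-(1-s)\ell-\ln I_z,\qquad\ln\frac{v_z}q=s\ell-\ln I_z .$$
The weighted sum of divergences therefore equals $-s^{-1}\ln I_z\le F(\theta)+\xi$.

Under $v_z$, both $e^{(1-s)\ell}$ and $e^{-s\ell}$ have expectation at most $1/I_z$. Since $\min(s,1-s)\ge\xi/2$, the moment bounds follow. ∎

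### D.2 Proof of Theorem 8

Write $\Gamma=\max_{\theta\in[0,1]}[nF(\theta)-\theta\ln k]$. Theorem 4 with $r=0$ gives $\Pi(k,n)\le e^{-\Gamma}$.

For the reverse bound, fix a private family and an adversary. Let $\xi=1/J$ for a large integer $J$, and put
$$\theta_j=j\xi,\qquad R=\frac{\ln k}n-2\xi,\qquad\omega=\xi+\max_{0\le j<J}\big[F(\theta_{j+1})-F(\theta_j)\big].$$
By continuity, $\omega\to0$ as $\xi\to0$.

If $R\le0$, then $\Gamma\ge nF(1)-2\xi n$. For $k\ge k_0$, Lemma 15 gives a target with error probability at least $\frac12e^{-\Gamma-3\xi n-c\sqrt n}$, which suffices. Assume from now on that $R>0$.

**A change of measure for each target.** Apply Lemma 16 at $\theta_1,\dots,\theta_J$, obtaining $q_j$ and $v_{z,j}$. Fix $z$ and write $b_j=\mathrm{KL}(v_{z,j}\|q_j)$. We choose a number $m$ and a product law $V_z$ on the first $n-m$ answers.

1. If $b_1\le R$, take $m=0$ and use $v_{z,1}$ in every coordinate.
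2. Otherwise, if $b_j>R\ge b_{j+1}$ for some $j<J$, take $m=0$. Use $v_{z,j}$ in the first $n_1$ coordinates and $v_{z,j+1}$ in the rest, choosing $n_1$ so that $n_1b_j+(n-n_1)b_{j+1}=nR+O(1)$.
3. If all $b_j>R$, take $n-m=\lfloor nR/b_J\rfloor$ and use $v_{z,J}$ in these coordinates.

Let $Q$ be the corresponding product of the $q_j$. In all three cases,
$$\mathrm{KL}(V_z\|Q)\le nR+O(1),\tag{9}$$
$$\mathrm{KL}(V_z\|P_z^{\otimes(n-m)})+m(F(1)+\xi)\le\Gamma+n(\omega+2\xi)+O(1).\tag{10}$$
Inequality (9) holds by construction. For (10), use Lemma 16 in each coordinate:

- In case 1, the left side is at most $n(F(0)+\omega)$.
- In case 2, it is at most $n(F(\theta_j)+\omega-\theta_jR)+O(1)$.
- In case 3, it is at most $n(F(1)+\xi-R)+O(1)$.

There are at most $J(n+1)+1$ possible pairs $(m,Q)$. Keep a set $\mathcal S$ of at least $k/(J(n+1)+1)$ targets that share one pair.

The log-likelihood ratios in (9) and (10) have variance $O(n)$ under $V_z$. For large $n$, Chebyshev's inequality gives sets $T_z$ with $V_z(T_z)\ge1/2$ on which the densities satisfy
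$$V_z\le ke^{-\xi n}Q,\qquad p_z^{\otimes(n-m)}\ge e^{-A}V_z,$$
where $A=\Gamma+n(\omega+3\xi)-m(F(1)+\xi)$.

**The remaining answers resolve only a short list.** Put $\gamma=\frac12e^{-m(F(1)+\xi)-c\sqrt m}$. Given the first $n-m$ answers $y$, let $\mathcal L(y)$ be the set of targets whose conditional error probability is less than $\gamma$.

The conditional error probabilities of the pair in Lemma 15 sum to at least $2\gamma$. Hence $|\mathcal L(y)|<k_0$. It follows that
$$\begin{aligned}\sum_{z\in\mathcal S}\mathbb P_z[\text{error}]&\ge\gamma e^{-A}\sum_{z\in\mathcal S}\Big(V_z(T_z)-ke^{-\xi n}\,Q[z\in\mathcal L(y)]\Big)\\&\ge\gamma e^{-A}\left(\frac{|\mathcal S|}2-k_0ke^{-\xi n}\right).\end{aligned}$$
For large $n$, uniformly in $k$, this is at least $\gamma e^{-A}|\mathcal S|/4$. Therefore
$$-\ln\Pi(k,n)\le\Gamma+n(\omega+3\xi)+O(\sqrt n).$$
Since $\xi$ can be taken arbitrarily small, the theorem follows. ∎

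### D.3 Proof of Corollary 9

**(a)** Put $L=\ln(1/\beta^2)$, and let $N$ be the infimum in the statement. Theorem 4 gives $n:=n^*(\beta)\le N+1$. Lemma 13 gives $n\to\infty$. Fix a small $\eta>0$.

If $L\ge\eta^2n$, the error term in Theorem 8 is $o(L)$. Then $nF(\theta)\ge\theta\ln k+(1-o(1))L$ for some $\theta\in[0,1]$, and so $n\ge(1-o(1))N$.

Suppose $L<\eta^2n$. If $\lambda>0$, this contradicts $n\le L/\lambda+1$ once $\eta^2<\lambda/2$ and $n>2$. So $\lambda=0$ and $C>0$. Theorem 3 with $r=1/2$ gives $\ln k\le(1+\eta)nC+c_\eta$. Taking $\theta=\eta$ in the definition of $N$ and using Lemma 11,
$$N\le\frac{(1+\eta)^2(\ln k+\eta n)}C\le(1+O(\eta)+o(1))\,n .$$
Let $\eta\to0$.

**(b)** Since $\mathcal Z$ is infinite, we can let $k\to\infty$ slowly enough that $\mathcal Z$ contains $k$ points with separation $\Delta=e^{-o(n)}$. Rounding the adversary's output to the nearest of these points gives $\mathcal V\ge(\Delta/2)^2\,\Pi(k,n)$. By Theorem 8, this is at least $e^{-nF(1)-o(n)}$.

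If $H(r)=o(\ln(1/r))$, Theorem 4 with $\theta=1$ and $r=e^{-nE_0(1)/2}$ gives the matching upper bound. Finally, $e^{-F(1)}=(1-\delta)/\cosh^2(\epsilon/4)$. ∎

## Appendix E. Related Literature

**Local privacy.** A private family is the same object as a locally private channel. Kairouz, Oh and Viswanath [12] showed that two-level staircase mechanisms are extremal under pure privacy, and they treated approximate privacy for binary inputs. Their staircase reduction motivates the first step of Lemma 10. The purely private part of our learner is an asymmetric form of the unary encoding in [7], and is closely related to subset selection [20]. Packing numbers also govern the sample complexity of private query release [3].

**Repeated observations.** For a fixed finite channel, leakage under repetition approaches its limit at the minimum Chernoff information [21]. Testing exponents optimized over purely private channels, with a fixed number of hypotheses, are studied in [23]. Theorem 8 optimizes over approximately private channels and lets the number of secrets grow with the number of queries.

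**Channel coding.** Several steps adapt classical methods:

- The norm of order above one in Theorem 3 follows Arimoto's strong converse [1].
- The outline of Appendix D follows Shannon, Gallager and Berlekamp [19].
- The use of reference laws at several Rényi orders is related to Augustin's method [16].
- The Ramsey argument at zero rate goes back to Komlós and Blinovsky; see [4].

For $\delta=0$, our exponent is an analogue of Wyner's reliability function for the Poisson channel [22]. Lemma 10 is the ingredient that makes these methods sharp over the full class of $(\epsilon,\delta)$-DP learners.
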